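# The Poisson Multiple-Access Channel with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single transmitter that knows in advance when spurious counts will occur loses no capacity on the peak-limited Poisson channel. We show that this can fail for several transmitters with independent messages, although the Gaussian analogue holds. Assume that the dark current is positive and that, without spurious counts, the sum capacity is attained at a unique, interior, nondegenerate vector of duty cycles. This is so, for example, for two transmitters with equal peak powers. Then Poisson spurious counts of any intensity $\mu>0$ strictly reduce the sum capacity, even if every transmitter knows all of them noncausally. We find the loss exactly to first order as $\mu\downarrow0$, also when each count is known to only some of the transmitters. Causal knowledge leaves the first-order loss the same as no knowledge.

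## I. Introduction

When the i.i.d. states $S$ of a memoryless channel are revealed noncausally to the transmitter, the capacity is
$$\sup\; I(U;Y)-I(U;S), \tag{1}$$
where $U$ is an auxiliary variable [1]. On some channels, such channel-state information (CSI) makes a disturbance harmless. Costa [2] proved this for additive interference on the Gaussian channel. Bross, Lapidoth and Wang [3] proved it for spurious counts on the continuous-time Poisson channel.

No counterpart of (1) is known for the multiple-access channel (MAC) with independent messages. If each of two transmitters bins on its own, one obtains an inner bound with the sum-rate constraint
$$I(U_1,U_2;Y)-I(U_1,U_2;S), \tag{2}$$
where each $U_k$ is generated separately from the part of the state that transmitter $k$ sees [4], [5]. When the transmitters see different states, interference can reduce capacity, and structured codes can beat (2) [5], [6]. When both see all the interference on the Gaussian MAC, nothing is lost [7], [8].

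This suggests a question about the Poisson MAC, which was studied without states in [9] and [10]: *are spurious counts still harmless if every transmitter knows them?* Under the regularity condition of Section II they are not, and we compute what each count costs when the counts are rare.

The reason can be seen in the scheme of [3]. Let $\pi$ be the law of the input at the time of a genuine count. A single transmitter picks a codeword whose values at the spurious counts also follow $\pi$, so that these counts look genuine. On the MAC, $\pi$ is not a product law, whereas transmitters that bin separately produce product laws. We show that the cost per count is
$$\min_{q\text{ a product law}}D(q\|\pi).$$
If some transmitters do not know the count, their factors of $q$ are frozen at their usual input laws.

Achievability is an instance of (2); the contribution is the converse. The two evident upper bounds detect no loss. Revealing the spurious counts to the receiver restores the clean channel, and transmitters that share their messages are covered by [3]. Moreover, $\pi$ is a mixture of product laws, and the transmitters can coordinate through the state. Such coordination enlarges the capacity region of some MACs even with strictly causal CSI [11]. We prove that here neither coordination nor code structure improves the first-order term. We do not determine the sum capacity at a fixed positive intensity, or the rest of the capacity region.

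The converse borrows three general ideas. Good codes have nearly optimal statistics [12]. Revealing a few random coordinates controls posterior correlations [13]. A planted subset can be studied through a second sample from its posterior, as in proofs of the spread lemma [14].

Section II describes the channel without spurious counts. Section III treats noncausal CSI, and Section IV treats causal CSI.

## II. Preliminary: the Poisson MAC

Logarithms are natural. A point process on $[0,T]$ is identified with its finite set of times. Time integrals are over $[0,T]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,T]$.

There are $K\ge2$ transmitters, and transmitter $k$ sends a waveform $X_k(t)\in[0,A_k]$, where $A_k>0$. Given the waveforms, the detector produces a Poisson process $Z$ of intensity
$$r(t)=\lambda+\sum_kX_k(t),\qquad \lambda>0 .$$
We call the points of $Z$, including the dark counts, *genuine*. Put $b=\lambda+\sum_kA_k$ and $\phi(u)=u\log u$.

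For $x\in\prod_k\{0,A_k\}$, let $r_x=\lambda+\sum_kx_k$. For $v\in[0,1]^K$, let $P_v$ be the product law under which $x_k=A_k$ with probability $v_k$. The sum capacity is $C=\max_vf(v)$ [9], [10], where
$$f(v)=\sum_xP_v(x)\phi(r_x)-\phi\Big(\sum_xP_v(x)r_x\Big). \tag{3}$$

Call the channel **regular** if $f$ has a unique maximizer $p$, this maximizer lies in $(0,1)^K$, and the Hessian of $f$ at $p$ is negative definite. Some condition is needed for a strict loss. With unequal peak powers it can be optimal for only one transmitter to be active [10], and then [3] applies.

**Proposition 1.** *The channel is regular if $K=2$ and $A_1=A_2$, for every $\lambda>0$. For any $K$ and any peak powers, it is regular for all sufficiently large $\lambda$.*

*Proof.* In the first case, write $A=A_1$, $F(u)=f(u,u)$ and $d=\phi(\lambda+2A)-2\phi(\lambda+A)+\phi(\lambda)>0$. Then
$$f(v)=F\Big(\frac{v_1+v_2}2\Big)-\frac d4(v_1-v_2)^2,\qquad F''(u)=2d-\frac{4A^2}{\lambda+2Au}.$$
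The function $F$ vanishes at $0$ and $1$ and is positive in between, and $F''$ is strictly increasing. If $F''\ge0$ at a maximizer, then $F$ would increase beyond that point. So every maximizer lies in the interval where $F''<0$, and there is only one.

In the second case, $\lambda f(v)$ converges with its first two derivatives to $\frac12\sum_kA_k^2v_k(1-v_k)$, uniformly on the cube, as $\lambda\to\infty$. ∎

For a regular channel, define
$$\bar r=\sum_xP_p(x)r_x,\qquad \pi(x)=\frac{P_p(x)r_x}{\bar r}, \tag{4}$$
so that $C=\bar rD(\pi\|P_p)$. For $J\subseteq\{1,\dots,K\}$, define
$$\kappa_J=\min\big\{D(P_v\|\pi):\ v_k=p_k\text{ for all }k\notin J\big\}. \tag{5}$$

Every $\kappa_J$ is positive. Indeed, $\pi$ is not a product law, because $\lambda(\lambda+A_1+A_2)<(\lambda+A_1)(\lambda+A_2)$. Also, $\kappa_J$ strictly decreases when $J$ is enlarged. This is because, at $v_k=p_k$, the derivative of $D(P_v\|\pi)$ in $v_k$ is
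$$\mathsf E_{P_v}[\log r_x\mid x_k=0]-\mathsf E_{P_v}[\log r_x\mid x_k=A_k]<0 .$$

We shall use three standard facts. Write $\mathrm{Poi}(\rho)$ for the law of the Poisson process of intensity $\rho$. First,
$$D\big(\mathrm{Poi}(\rho)\|\mathrm{Poi}(\rho')\big)=\int\Big(\rho\log\frac\rho{\rho'}-\rho+\rho'\Big).$$
Second, the Bhattacharyya coefficient of these two laws is $\exp(-\frac12\|\sqrt\rho-\sqrt{\rho'}\|^2)$. By Jensen's inequality, every law $P$ therefore satisfies
$$D(P\|\mathrm{Poi}(\rho))+D(P\|\mathrm{Poi}(\rho'))\ge\|\sqrt\rho-\sqrt{\rho'}\|^2. \tag{6}$$
Third, we use the Donsker–Varadhan inequality $D(P\|P')\ge\mathsf E_P\,g-\log\mathsf E_{P'}e^g$. In particular, suppose that under $P'$ a count $n$ has mean $\nu$ and is either Poisson or a sum of independent Bernoulli variables. Then
$$\gamma\,\mathsf E_P\,n\le D(P\|P')+(e^\gamma-1)\nu,\qquad\gamma>0. \tag{7}$$

## III. Noncausal CSI

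The receiver now observes $Y=Z\cup S$. The spurious counts $S$ form a Poisson process of intensity $\mu$, independent of the messages.

Each spurious count carries an independent *type* $J\subseteq\{1,\dots,K\}$, drawn from a fixed law $w$, which lists the transmitters that know it. Before transmission, transmitter $k$ is told $S_k$, the counts whose type contains $k$, together with their types. The symbol $S$ includes the types, except in set operations. The receiver sees only the times in $Y$.

The messages $M=(M_1,\dots,M_K)$ are independent and uniform, and $X_k$ is a measurable function of $(M_k,S_k)$. Let $C(\mu)$ be the supremum of the sum rates achievable with vanishing average error probability.

**Theorem 1.** *For a regular channel, as $\mu\downarrow0$,*
$$C(\mu)=C-\kappa\mu+o(\mu),\qquad\text{where }\ \kappa=\sum_Jw_J\kappa_J. \tag{8}$$

**Corollary 1.** *For a regular channel, $C(\mu)<C$ for every $\mu>0$, even if all transmitters know all spurious counts.*

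*Proof.* Additional spurious counts can be generated from common randomness and inserted by the receiver. The best realization of this randomness can then be fixed. So $C(\mu)$ is nonincreasing, and the claim follows from $\kappa>0$. ∎

An adversary with a positive budget of counts per second can imitate a Poisson process of smaller intensity. The adversarial theorem of [3] thus also fails on every regular MAC.

As an example, take two transmitters with equal peak powers and let $\lambda\downarrow0$ in (5). The duty cycles tend to $p_0\approx0.266$, the root of $2p_0=4^{p_0}/e$ in $(0,1)$. Since $\pi(0,0)\to0$, in the limit one of the $v_k$ must equal $1$. This gives
$$\kappa_\emptyset\to\infty,\qquad\kappa_{\{1\}}\to(1-p_0)\log2\approx0.509,\qquad\kappa_{\{1,2\}}\to\log\frac2{1+p_0}\approx0.457 .$$

The rest of this section proves Theorem 1.

### A. Achievability

Let $v^J$ attain (5). As in [15] and [3], use slots of length $\Delta$, hold each input at $0$ or $A_k$ within a slot, and record only whether the slot contains a count. In this subsection, $X$ and $Y$ denote the variables of one slot.

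Let $s_k=J$ if transmitter $k$ sees exactly one spurious count in the slot and its type is $J$. Otherwise let $s_k=0$. Given the spurious counts, let the $X_k$ be independent, with $X_k=A_k$ having probability $v^J_k$ if $s_k=J$ and $p_k$ if $s_k=0$. Then $\Pr[X=x]=P_p(x)+O(\Delta)$, and
$$\Pr[X=x,Y=1]=\Delta(\bar r+\mu)\pi_\mu(x)+O(\Delta^2),\qquad \pi_\mu=\frac{\bar r\pi+\mu\sum_Jw_JP_{v^J}}{\bar r+\mu}.$$

The code is as follows.

- **Codebooks:** Transmitter $k$ has $e^{TR_k}$ bins of $e^{TR_k'}$ words each, drawn i.i.d. from the law of $X_k$.
- **Encoders:** From the bin of its message, transmitter $k$ picks a word with probability proportional to the likelihood of its state sequence under $P_{s_k|X_k}$ [16].
- **Decoder:** For $k=1,\dots,K$ in turn, find the word of codebook $k$ that is jointly typical with the output and the words already decoded.

The soft-covering lemma [17] states the following. If $R_k'\Delta>I(X_k;s_k)$, then passing a uniformly chosen word of a bin through $P_{s_k|X_k}$ produces a law whose expected total variation distance from the i.i.d. state law tends to zero.

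Up to a vanishing error, we may therefore regard any one encoder's index as uniform and its state sequence as generated from the chosen word. Its unchosen words are then independent of the output and of the other transmitters' words. Since the encoders act independently given the states, the chosen words and the output are also asymptotically i.i.d. in total variation. Stage $k$ of decoding thus succeeds if
$$(R_k+R_k')\Delta<I(X_k;Y|X_1,\dots,X_{k-1}).$$
The codebooks and the encoders' randomness can then be fixed.

As $\Delta\downarrow0$, the ratio $I(X_k;Y|X_1,\dots,X_{k-1})/\Delta$ has a limit that stays bounded away from zero for small $\mu$, because $0<p_k<1$. Furthermore,
$$\sum_k\frac{I(X_k;s_k)}\Delta\to\mu\sum_Jw_JD(P_{v^J}\|P_p),\qquad\frac{I(X;Y)}\Delta\to(\bar r+\mu)D(\pi_\mu\|P_p).$$
So for small $\mu$ all $R_k$ can be positive, with sum approaching the difference of these two limits. Since $D(\pi_\mu\|P_p)\ge\mathsf E_{\pi_\mu}\log(\pi/P_p)$, we obtain
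$$C(\mu)\ge C+\mu\sum_Jw_J\Big[\mathsf E_{P_{v^J}}\log\frac\pi{P_p}-D(P_{v^J}\|P_p)\Big]=C-\kappa\mu .$$

### B. Codes Close to the Sum Capacity

For the converse we may assume that $X_k(t)\in\{0,A_k\}$. To see this, cut $[0,T]$ into $n$ equal slots and draw i.i.d. uniform variables $U_{k,j}$ on $[0,1]$. In slot $j$, replace $X_k(t)$ by $A_k\mathbf 1\{X_k(t)>A_kU_{k,j}\}$.

Fix $(M,S)$ and let $n\to\infty$. The integrated intensity converges in probability to the original one. The intensities at finitely many distinct times are eventually independent and have the original means. Hence the density of $Z$, averaged over the $U_{k,j}$, converges pointwise, and so in $L^1$ by Scheffé's lemma. The average error probability therefore converges, and we can fix good values of the $U_{k,j}$.

By Fano's inequality, it suffices to show that every such code with
$$I(M;Y)\ge\big(C-(\kappa+1)\mu\big)T \tag{9}$$
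has $I(M;Y)\le(C-\kappa\mu+o(\mu))T$, uniformly in the code and in $T$. Assume (9) from now on. The letter $c$ denotes finite constants that depend only on $K$, the $A_k$, $\lambda$ and $w$.

Let $\psi(u)=u\log(u/\bar r)-u+\bar r$. On $[\lambda,b]$ it lies between $(u-\bar r)^2/(2b)$ and $(u-\bar r)^2/(2\lambda)$. Suppose that, given $(M,S,V)$, a process $Z'$ is Poisson of intensity $ar$. Comparing its law with $\mathrm{Poi}(a\mathsf E[r|V])$ gives
$$I(M;Z'|V)\le a\,\mathsf E\int\big[\psi(r)-\psi(\mathsf E[r|V])\big]. \tag{10}$$

Let $p_k(t|S)$ be the fraction of transmitter $k$'s messages for which $X_k(t)=A_k$ when the state is $S$. The inputs are independent given $S$, so taking $V=S$ yields
$$I(M;Z'|S)\le a\,\mathsf E\int f\big(p(t|S)\big)\,dt\le aCT. \tag{11}$$

Now $I(M;Y)\le I(M;Z|S)$, and regularity implies $|v-p|^2\le c\,(C-f(v))$ on the cube. Together with (9) and (11), this gives the first of the bounds
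$$\mathsf E\int|p(t|S)-p|^2dt\le c\mu T,\qquad \mathsf E\int\psi(r)\le CT+c\mu T. \tag{12}$$
The second follows because $\mathsf E[\psi(r(t))|S]=f(p(t|S))+\psi(\mathsf E[r(t)|S])$.

Let $Z_\sigma$ keep each point of $Z$ independently with probability $\sigma\in[0,1)$.

**Lemma 1.** *(i) If $V$ is independent of $(Z,Z_\sigma)$ given $(M,S)$, then*
$$(1-\sigma)\,\mathsf E\big\|\mathsf E[r|S,Z_\sigma,V]-\bar r\big\|^2\le c\big(\mu T+I(M;V|S,Z_\sigma)\big).$$
*(ii) For every $V$ and $k$,*
$$\mathsf E\big\|\mathsf E[X_k|S,V]-p_kA_k\big\|^2\le c\big(\mu T+I(M_k;V|S)\big).$$

*Proof.* By the chain rule and (10),
$$\begin{aligned}
I(M;Y)&\le I(M;Z_\sigma|S)+I(M;V|S,Z_\sigma)+I(M;Z\setminus Z_\sigma|S,Z_\sigma,V)\\
&\le\mathsf E\!\int\!\psi(r)+I(M;V|S,Z_\sigma)-(1-\sigma)\,\mathsf E\!\int\!\psi\big(\mathsf E[r|S,Z_\sigma,V]\big).
\end{aligned}$$
Part (i) follows from (9) and (12).

Part (ii) involves only the law of $(M_k,S,V)$, so we may take $V$ independent of everything else given $(M_k,S)$. Then $I(M;V|S)=I(M_k;V|S)$, and $\mathsf E[X_j(t)|S,V]=p_j(t|S)A_j$ for $j\ne k$. Apply (i) with $\sigma=0$, and (12). ∎

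Part (i) says that most of the output reveals little about the total intensity at a typical time. We need the same for the input vector $X(t)$, although conditioning on the output makes the messages dependent.

Let $W_\alpha$ be an auxiliary observation consisting of independent Poisson times $t$ of rate $\alpha$, each marked with $X(t)$. Define
$$m_t(x)=\Pr[X(t)=x\mid S,Z_\sigma,W_\alpha],\qquad\Phi(\sigma,\alpha)=\frac1T\,\mathsf E\int\sum_x\big(m_t(x)-P_p(x)\big)^2dt.$$

**Lemma 2.** *If $\mu<1$ and $\alpha\le\mu^{2/3}$, then*
$$\Phi(\sigma,\alpha)\le c\big((1-\sigma)\log(1/\mu)\big)^{-1/2}.$$

*Proof.* In this proof, hats and covariances refer to the posterior given $(S,Z_\sigma,W_\alpha)$. Put $\Psi(\sigma,\alpha)=T^{-1}\mathsf E\|\hat r-\bar r\|^2$.

Given its times, $W_\alpha$ has entropy at most $\alpha TK\log2$. Given $(S,W_\alpha)$, the messages remain independent, because each mark constrains them separately. Parts (ii) and (i) of Lemma 1 therefore give
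$$\Phi(0,\alpha)\le c(\mu+\alpha),\qquad\Psi(\sigma,\alpha)\le\frac{c(\mu+\alpha)}{1-\sigma}. \tag{13}$$

For a bounded function $g$ of $(M,S)$,
$$\partial_\sigma\mathsf E\hat g^2=\mathsf E\!\int\!\frac{\operatorname{Cov}(g,r(u))^2}{\hat r(u)}du,\qquad
\partial_\alpha\mathsf E\hat g^2=\mathsf E\!\int\!\sum_y\frac{\operatorname{Cov}(g,\mathbf 1\{X(u)=y\})^2}{m_u(y)}du, \tag{14}$$
with $0/0=0$. Indeed, increasing $\sigma$ by $\delta$ adds a single count in $du$ with probability $(\delta\hat r(u)+O(\delta^2))du$. By Bayes' rule this moves $\hat g$ by $\operatorname{Cov}(g,r(u))/\hat r(u)+O(\delta)$. If no count is added, $\hat g$ moves by $O(\delta)$, and several counts have probability $O(\delta^2)$. These error terms are uniform for a given code, so orthogonality of martingale increments gives the first formula. The second follows in the same way, since a new mark at $u$ has law $m_u$.

Let $F(t,x)=\mathbf 1\{X(t)=x\}-m_t(x)$ and $G=r-\hat r$. Let $(F',G')$ be an independent copy under the posterior, and let $\langle F,F'\rangle$ include the sum over $x$. Write each squared covariance in (14) as an expectation over the two copies. Using $\lambda\le\hat r\le b$ and $m_u\le1$, we get
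$$T\partial_\sigma\Phi\le\frac1\lambda\mathsf E\big[\langle F,F'\rangle\langle G,G'\rangle\big],\qquad T\partial_\alpha\Phi\ge\mathsf E\big[\langle F,F'\rangle^2\big],\qquad T\partial_\sigma\Psi\ge\frac1b\mathsf E\big[\langle G,G'\rangle^2\big].$$
By Cauchy–Schwarz,
$$(\partial_\sigma\Phi)^2\le c\,\partial_\alpha\Phi\;\partial_\sigma\Psi. \tag{15}$$

Integrate the square root of (15) in $\sigma$, and use Cauchy–Schwarz and (13). For $\alpha\ge\mu$,
$$\big(\Phi(\sigma,\alpha)-\Phi(0,\alpha)\big)^2\le\frac{c\alpha}{1-\sigma}\int_0^\sigma\partial_\alpha\Phi(\sigma',\alpha)\,d\sigma'.$$
Divide by $\alpha$ and integrate over $\alpha\in[\mu^{2/3},\mu^{1/3}]$. Since $0\le\Phi\le2$, some $\alpha^*$ in this interval satisfies
$$\big(\Phi(\sigma,\alpha^*)-\Phi(0,\alpha^*)\big)^2\le\frac c{(1-\sigma)\log(1/\mu)}.$$
Finally, $\Phi(0,\alpha^*)\le c\mu^{1/3}$, and $\Phi$ is nondecreasing in $\alpha$. ∎

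For Gaussian observations, mutual information is jointly concave in the signal-to-noise ratios, but the analogous property can fail for Poisson observations [18]. Inequality (15) is a weaker substitute that suffices here.

### C. Two Explanations of the Same Counts

Fix a large constant $L$, and put
$$\tau=L\mu,\qquad\theta=\frac{\mu}{\mu+\tau\bar r}=\frac1{1+L\bar r}\le\frac12 .$$
For a finite set $N$, let $Q(\cdot|N)$ be the law that independently declares each point spurious of type $J$ with probability $\theta w_J$, and genuine with probability $1-\theta$. This is the posterior of $S$ when the genuine counts form an independent homogeneous Poisson process of intensity $\tau\bar r$.

**Lemma 3.** *Given $(U,S)$, let $Z^*$ be Poisson of intensity $\tau\rho$, where $\rho=\rho_{U,S}$ takes values in $[\lambda/K,b]$. Let $O^*$ be an observation that determines $N^*=S\cup Z^*$. Let $S'$ be a conditionally independent copy of $S$ given $(U,O^*)$. Put $\rho'=\rho_{U,S'}$ and*
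$$\Lambda^*=\mathsf E\,D\big(P_{S|U,O^*}\|Q(\cdot|N^*)\big).$$
*Then $\tau\,\mathsf E\|\rho-\rho'\|^2\le c\Lambda^*$. Moreover, for every $\Gamma\subseteq[0,T]$ determined by $(U,S,S')$,*
$$\mathsf E|N^*\cap\Gamma|\le2\mu T+\Lambda^*+c\tau\,\mathsf E\operatorname{Leb}(\Gamma).$$

*Proof.* Consider the modified experiment in which $S'$ is instead drawn from $Q(\cdot|N^*)$. The divergence of the true joint law from the modified one is $\Lambda^*$.

In the modified experiment, the set $N^\circ=N^*\setminus(S\cup S')$ has law $\mathrm{Poi}((1-\theta)\tau\rho)$ given $(U,S,S')$, by Poisson splitting. Data processing and the chain rule give
$$\mathsf E\,D\big(P_{N^\circ|U,S,S'}\,\big\|\,\mathrm{Poi}((1-\theta)\tau\rho)\big)\le\Lambda^*.$$
The true law is symmetric in $S$ and $S'$, so the same bound holds with $\rho'$. The first claim follows from (6). For the second, apply (7) to $|N^\circ\cap\Gamma|$ with $\gamma=1$, and add $\mathsf E|S|+\mathsf E|S'|=2\mu T$. ∎

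### D. The Converse

Fix $\eta,\epsilon\in(0,\frac12)$. Let $\mu$ be small enough that $\sigma=1-\eta-\tau$ is positive, $\sqrt\tau\le1/L$, and $b\tau\le\mu^{2/3}$.

Split $Z$ at random into parts $Z^{(1)},Z^{(2)},Z^{(3)}$, with probabilities $\tau,\sigma,\eta$. Put
$$N=S\cup Z^{(1)},\qquad O=(N,Z^{(2)}).$$
The spurious counts make up about a fraction $\theta$ of $N$, and $Y$ is a function of $(O,Z^{(3)})$.

**Step 1: the loss is essentially at least $I(M;S|O)$.** By (10),
$$I(M;Y)\le I(M;O)+\eta\,\mathsf E\int\psi(r). \tag{16}$$
Since $M$ and $S$ are independent, (11) gives
$$I(M;O)+I(M;S|O)=I(M;O|S)\le(1-\eta)CT.$$
Hence, by (12),
$$I(M;Y)\le CT+c\eta\mu T-I(M;S|O). \tag{17}$$

We also need a bound on $\Lambda=\mathsf E\,D(P_{S|M,O}\|Q(\cdot|N))$. Compare the law of $(S,O)$ given $M$ with the law under which $Z^{(1)}$ and $Z^{(2)}$ have the constant intensities $\tau\bar r$ and $\sigma\bar r$. The expected divergence is $(1-\eta)\mathsf E\int\psi(r)$. By the chain rule it is at least $I(M;O)+\Lambda$. Combining this with (16), (12) and (9),
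$$\Lambda\le\mathsf E\int\psi(r)-I(M;Y)\le c\mu T. \tag{18}$$

**Step 2: a second explanation uses other counts but nearly the same inputs.** Let $S'$ be a conditionally independent copy of $S$ given $(M,O)$. Let $X'$ and $r'$ be the inputs and the intensity that the encoders would produce from $(M,S')$.

Apply (7) to $|S\cap S'|$, conditionally on $(M,O,S')$, with reference law $Q(\cdot|N)$ and $\gamma=\log(1/\theta)$. This gives
$$\mathsf E|S\cap S'|\le\frac{\Lambda+\mu T}{\log(1/\theta)}\le\frac{c\mu T}{\log L}. \tag{19}$$

Lemma 3 with $U=M$ and $O^*=O$ gives $\mathsf E\|r-r'\|^2\le cT/L$. To pass to the individual inputs, we bound the cross terms. For $j\ne k$, symmetry in $S$ and $S'$ gives
$$\mathsf E\langle X_k-X_k',X_j-X_j'\rangle=2\,\mathsf E\langle X_k-p_kA_k,\;X_j-X_j'\rangle .$$
The bounded function $X_j-X_j'$ is determined by $S$ and $V=(M_j,S')$. Moreover,
$$I(M_k;V|S)\le I(M;S'|S)\le I(M;N|S)+I(M;S'|S,N)\le\tau CT+\Lambda\le c\tau T.$$
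By Lemma 1(ii) and Cauchy–Schwarz, each cross term has absolute value at most $c\sqrt\tau\,T\le cT/L$.

It follows that $\sum_k\mathsf E\|X_k-X_k'\|^2\le cT/L$. Thus $\{t:X(t)\ne X'(t)\}$ has expected measure at most $cT/L$. The second part of Lemma 3 now gives
$$\mathsf E\,\big|\{t\in N:X(t)\ne X'(t)\}\big|\le c\mu T. \tag{20}$$

**Step 3: each transmitter has a private second explanation.** Using fresh randomness, assign each point $t$ of $Z^{(1)}$ to transmitter $k$ with probability
$$\beta_k(t)=\frac{X_k(t)+\lambda/K}{r(t)}\in\Big[\frac\lambda{Kb},\,1-\frac\lambda{Kb}\Big].$$
Given $(M,S)$, the $K$ resulting processes are independent and Poisson, with intensities $\tau(X_k+\lambda/K)$. Let $N_k$ be the union of $S$ and the $k$th process.

Draw $S^{(k)}$ from the posterior of $S$ given $(M_k,N_k)$, again with fresh randomness. Let $\tilde X_k$ be the waveform that encoder $k$ would produce from $M_k$ if the state were $S^{(k)}$. By construction,
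$$\text{the pairs }(X_k,\tilde X_k),\ k=1,\dots,K,\text{ are independent given }S. \tag{21}$$

Let $\Lambda_k=\mathsf E\,D(P_{S|M_k,N_k}\|Q(\cdot|N_k))$. This posterior is discrete, so
$$\Lambda_k\le\mathsf E\log\frac1{Q(S|N_k)}\le\mu T\Big(\log\frac1\theta+H(w)\Big)+b\tau T\log\frac1{1-\theta}\le c\mu T\log L. \tag{22}$$
The two parts of Lemma 3, with $U=M_k$ and $O^*=N_k$, yield
$$\mathsf E\,\big|\{t\in N_k:X_k(t)\ne\tilde X_k(t)\}\big|\le c\mu T\log L. \tag{23}$$

**Step 4: the two explanations agree at most spurious counts.** Let
$$B_k=\{t\in N_k:X_k'(t)\ne\tilde X_k(t)\}.$$
By (20) and (23), $\mathsf E|B_k|\le c\mu T\log L$. This is a small fraction of $N_k$, but we must exclude that it contains much of $S$.

Given $(M,O,S')$, the pair $(S,N_k)$ is generated by drawing $S$ from $P_{S|M,O}$ and then assigning the genuine points using $\beta_k$. As a reference law, draw $S$ from $Q(\cdot|N)$ and assign the genuine points using $\beta_k'$, which is computed from $X'$ in place of $X$.

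Both $\beta_k$ and $\beta_k'$ are bounded away from $0$ and $1$, and they agree wherever $X=X'$. By (18) and (20), the expected divergence of the true law from the reference law is at most $c\mu T$. By the chain rule, the same bound holds for the conditional laws of $S$ given $(M,O,S',N_k)$.

Under the conditional reference law, the points of $N_k$ are spurious independently, with probabilities
$$\frac\theta{\theta+(1-\theta)\beta_k'(t)}\le\frac cL .$$
Conditioning further on $\tilde X_k$ leaves the true conditional law of $S$ unchanged and determines $B_k$. So (7) with $\gamma=\frac12\log L$ gives
$$\mathsf E|S\cap B_k|\le\frac2{\log L}\Big(c\mu T+\sqrt L\,\frac cL\,\mathsf E|B_k|\Big)\le\frac{c\mu T}{\log L}. \tag{24}$$

We need two more estimates for the counts that transmitter $k$ does not see. Given $(M_k,S_k,N_k,\tilde X_k)$, each point of $N_k\setminus S_k$ is spurious with probability at most $\mu/(\tau\lambda/K)$. By (23),
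$$\mathsf E\,\big|\{t\in S\setminus S_k:X_k(t)\ne\tilde X_k(t)\}\big|\le\frac{c\mu T\log L}L. \tag{25}$$
Also, $p_k(\cdot|S)$ depends only on $S_k$, while $S\setminus S_k$ is an independent Poisson process of intensity at most $\mu$. By (12),
$$\mathsf E\sum_{t\in S\setminus S_k}|p_k(t|S)-p_k|\le c\mu^{3/2}T. \tag{26}$$

**Step 5: at the genuine points of $N$, the inputs are nearly i.i.d. $\pi$.** Let $\xi=(X(t))_{t\in Z^{(1)}}$, and let $\pi^\otimes$ denote the i.i.d. law on this index set.

The marked process $(Z^{(1)},\xi)$ can be obtained from $W_{b\tau}$ by keeping a point with mark $x$ with probability $r_x/b$. This operation turns a homogeneous Poisson process with i.i.d. marks of law $P_p$ into one with i.i.d. marks of law $\pi$.

Condition on $(S,Z^{(2)})$, where $Z^{(2)}$ plays the role of $Z_\sigma$. Reveal the points of $W_\alpha$ as $\alpha$ increases from $0$ to $b\tau$, so that a new mark at $t$ has law $m_t$. Data processing and the chain rule give
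$$\mathsf E\,D(P_{\xi|S,O}\|\pi^\otimes)\le\int_0^{b\tau}\mathsf E\int D(m_t\|P_p)\,dt\,d\alpha\le c\tau T\,\Phi(\sigma,b\tau)\le\frac{cL\mu T}{\sqrt{\eta\log(1/\mu)}}. \tag{27}$$
The second inequality bounds relative entropy by the $\chi^2$-divergence, and the third is Lemma 2.

**Step 6: conclusion.** The variables $S$ and $S'$ are conditionally i.i.d. given $(M,O)$, and $\xi$ is a function of $(M,S,O)$. Therefore
$$\begin{aligned}
I(M;S|O)&=I(M,S;S'|O)\ge I(\xi;S'|S,O)\\
&=\mathsf E\,D(P_{\xi|S,S',O}\|\pi^\otimes)-\mathsf E\,D(P_{\xi|S,O}\|\pi^\otimes).
\end{aligned} \tag{28}$$

To bound the first term, we build a test function. For a count $t\in S$ of type $J$, define $v=v(S,t)$ by
$$v_k=\Pr[\tilde X_k(t)=A_k\mid S]\quad(k\in J),\qquad v_k=p_k\quad(k\notin J),$$
and put
$$g^S_t(x)=\log\frac{(1-\epsilon)P_v(x)+\epsilon\pi(x)}{\pi(x)}.$$
This is a deterministic function of $(S,t,x)$. It satisfies
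$$|g_t^S|\le c\log\frac1\epsilon,\qquad\mathsf E_\pi e^{g^S_t}=1,\qquad\mathsf E_{P_v}g^S_t\ge\kappa_J-2\epsilon, \tag{29}$$
where the last bound uses (5) and $\log(1-\epsilon)\ge-2\epsilon$.

We have $S'\setminus S\subseteq Z^{(1)}$. The Donsker–Varadhan inequality, followed by an exchange of $S$ and $S'$, gives
$$\mathsf E\,D(P_{\xi|S,S',O}\|\pi^\otimes)\ge\mathsf E\sum_{t\in S'\setminus S}g_t^{S'}(X(t))=\mathsf E\sum_{t\in S\setminus S'}g_t^S(X'(t)). \tag{30}$$

For $t\in S$ of type $J$, let $X^*_k(t)$ equal $\tilde X_k(t)$ if $k\in J$, and $X_k(t)$ otherwise. By (19), (24) and (25), the right side of (30) differs from $\mathsf E\sum_{t\in S}g^S_t(X^*(t))$ by at most $c\mu T\log(1/\epsilon)/\log L$.

By (21), $X^*(t)$ has a product law given $S$. Its total variation distance from $P_v$ is at most $\sum_{k\notin J}|p_k(t|S)-p_k|$. So (26) and (29) give
$$\mathsf E\sum_{t\in S}g^S_t(X^*(t))\ge\mu T\Big(\kappa-2\epsilon-c\sqrt\mu\log\frac1\epsilon\Big).$$

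Combining this with (17), (27), (28) and (30), we arrive at
$$\frac{CT-I(M;Y)}{\mu T}\ge\kappa-2\epsilon-c\eta-c\log\frac1\epsilon\Big(\frac1{\log L}+\sqrt\mu\Big)-\frac{cL}{\sqrt{\eta\log(1/\mu)}}.$$
The right side depends neither on the code nor on $T$. Let $\mu\downarrow0$, then $L\to\infty$, and then $\epsilon,\eta\downarrow0$. This completes the proof of Theorem 1. ∎

## IV. Causal CSI

Suppose now that every transmitter learns every spurious count, but only as it occurs. Formally, $X_k$ is predictable with respect to the filtration generated by $M_k$ and the past of $S$. Let $C_{\rm causal}(\mu)$ be the sum capacity.

For one transmitter, causal CSI is useless [3]. The argument there does not cover the MAC, where the common past lets the transmitters cooperate [11]. The converse of Section III shows that they gain nothing to first order.

**Theorem 2.** *For a regular channel, as $\mu\downarrow0$,*
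$$C_{\rm causal}(\mu)=C-\mu D(P_p\|\pi)+o(\mu).$$
*This is also the expansion without CSI.*

*Proof.* Since $\kappa_\emptyset=D(P_p\|\pi)$, Theorem 1 with $w_\emptyset=1$ gives the last sentence and the lower bound.

For the upper bound, follow Sections III-B to III-D with all counts known to all transmitters, and with $\kappa_\emptyset$ in place of $\kappa$ in (9). The reduction to on-off inputs preserves predictability.

Change the definition of $\tilde X_k(t)$ to the more probable value of $X_k(t)$ given $M_k$ and $N_k\cap[0,t)$, using a predictable version. Then $\tilde X_k$ is a function of $(M_k,N_k)$, and (21) and (22) still hold. We show that (23) holds, and that (25) and (26) hold with all of $S$ in place of $S\setminus S_k$.

Put $\rho=X_k+\lambda/K$, and let $\hat\rho(t)$ be its conditional mean given $M_k$ and $N_k\cap[0,t)$. By causality, in the filtration generated by $M_k$ and the pasts of $S$ and $N_k$, these two processes have intensities $\mu$ and $\mu+\tau\rho$. Given only $M_k$ and its own past, $N_k$ has intensity $\mu+\tau\hat\rho$.

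Let
$$\chi(u)=u\log\frac u{\mu+\tau\bar r}-u+\mu+\tau\bar r .$$
A point process with bounded predictable intensity $u(t)$ has divergence $\mathsf E\int\chi(u(t))dt$ from $\mathrm{Poi}(\mu+\tau\bar r)$; this follows from the likelihood-ratio formula [19, Ch. VI].

Now compare the law of $(S,N_k\setminus S)$ given $M_k$ with $\mathrm{Poi}(\mu)\otimes\mathrm{Poi}(\tau\bar r)$. The chain rule gives
$$\tau\,\mathsf E\int\psi(\rho)=\mathsf E\int\chi(\mu+\tau\hat\rho)+\Lambda_k .$$
The log-sum inequality gives $\tau\psi(\rho)\ge\chi(\mu+\tau\rho)$. Also, $\chi''\ge1/(\mu+\tau b)$ on the relevant range. Hence $\tau\,\mathsf E\|\rho-\hat\rho\|^2\le c\Lambda_k$.

The error probability in guessing a binary variable is at most a constant times its variance. By (22),
$$\mathsf E\int\mathbf 1\{X_k(t)\ne\tilde X_k(t)\}\,dt\le\frac{cT\log L}L .$$
This indicator is predictable. Its expected sum over a point process therefore equals its expected integral against the intensity. Applied to $N_k$, this gives (23). Applied to $S$, it gives (25) for all of $S$. The process $p_k(t|S)$ is predictable too, so (12) gives (26) for all of $S$.

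The proof of (24) is unchanged. Step 6 can now be carried out with every count treated as having type $\emptyset$, and it yields the loss $\kappa_\emptyset$ per count. ∎
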